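\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\prf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{Exact confidence limits for a variance component in large balanced designs: the sharp one-sided threshold and two-sided intervals beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study exact confidence limits for the between-group variance of a balanced one-way normal random effects model. The limits must be nonrandomized functions of the between-group and within-group sums of squares, nondecreasing in the former. Let $p_1$ and $p_2$ be the two degrees of freedom. For every design with $p_2\ge50$ we prove that an exact lower limit of level $\gamma$ exists if and only if $\gamma\le\Pr(\chi^2_{p_1}\le\chi^2_{p_2})$, the two chi-square variables being independent. The limit is essentially unique and is determined by a Volterra equation. Among these designs, a $95\%$ interval with exactly equal tails exists precisely when each group has at least three observations. We then show that the threshold does not bind two-sided intervals. At any fixed confidence level, all but finitely many balanced designs, including those with two observations per group, admit an exact interval with continuous monotone endpoints and asymptotically equal tails. The existence proofs rest on an energy inequality for a Klein--Gordon equation with a free boundary.
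\end{abstract}
\end{frontmatter}

\section{Introduction}

Many experiments take the same number of measurements on each of several randomly chosen units, such as laboratories, production batches or patients. The usual description is the balanced one-way random effects model
\begin{equation}\label{model}
y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,n_1;\ j=1,\dots,n_2,
\end{equation}
with $n_1,n_2\ge2$ and independent $a_i\sim N(0,\sigma_1^2)$ and $e_{ij}\sim N(0,\sigma_2^2)$. Mondal and Patra \cite{mp} studied point and interval estimation of the ratio $\sigma_r=\sigma_1^2/\sigma_2^2$. This ratio has an $F$ pivot, and their generalized interval, which inverts it, is exact. When the target is the component $\sigma_1^2$ itself, the ratio becomes a nuisance parameter. Our aim is to decide when it can be eliminated exactly.

The problem is an old one. Fisher \cite{fisher} gave fiducial limits for $\sigma_1^2$. Bartlett \cite{bartlett}, Green \cite{green}, Moriguti \cite{moriguti} and Bulmer \cite{bulmer} sought limits whose coverage is nearly free of $\sigma_r$, much as Welch \cite{welch} had done for two means. Other widely used approximations are due to Tukey \cite{tukey}, Williams \cite{williams}, Ting et al.\ \cite{ting} and Weerahandi \cite{weerahandi}; see also \cite{bg}. Recent work uses the bootstrap \cite{tms} or the score statistic \cite{se}. Healy \cite{healy} obtained exact limits, but only by adding external random noise to the data. Linnik \cite{linnik} showed that the related Behrens--Fisher problem has no similar test under certain regularity conditions. We know of no published construction of an exact, monotone, nonrandomized limit for $\sigma_1^2$.

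We use the canonical form of the model. Put $\delta=n_2\sigma_1^2$, $p_1=n_1-1$ and $p_2=n_1(n_2-1)$, so that $p_1<p_2$. The between-group and within-group sums of squares are independent, with
\begin{equation}\label{canon}
S_1\sim(\sigma_2^2+\delta)\chi^2_{p_1},\qquad S_2\sim\sigma_2^2\chi^2_{p_2}.
\end{equation}

\begin{defn}
Let $0<\gamma<1$. A statistic $\ell=\ell(S_1,S_2)$ is an \emph{exact limit of level $\gamma$} if $\Pr(\ell\le\delta)=\gamma$ for all $\delta>0$ and $\sigma_2^2>0$. A statistic is \emph{monotone} if it is nondecreasing in $S_1$. It is \emph{regular} if it is also nonincreasing in $S_2$, nonnegative, continuous and homogeneous of degree one.
\end{defn}

An exact limit is a lower confidence limit with coefficient $\gamma$ and an upper one with coefficient $1-\gamma$. Let $a=p_1/2$ and $b=p_2/2$. Let $Z_a,Z_b$ be independent standard gamma variables with these shapes, and set
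\[
\gamma^*=\Pr(Z_a\le Z_b)=\Pr(F_{p_1,p_2}\le p_2/p_1).
\]
We obtain two main results.
\begin{itemize}
\item[(i)] If $p_2\ge50$, a monotone exact limit of level $\gamma$ exists if and only if $\gamma\le\gamma^*$, and it can be taken regular (Theorem \ref{main1}). This covers every level and every number of groups.
\item[(ii)] For each $\alpha\in(0,1)$ and all sufficiently large $p_2$, there is an interval with regular endpoints and coverage exactly $1-\alpha$ whenever $\sigma_1^2>0$. Its two error probabilities tend to $\alpha/2$ uniformly (Theorem \ref{main2}). This includes $n_2=2$, where $\gamma^*$ is close to $1/2$ and (i) excludes the usual lower limits.
\end{itemize}
Two earlier ideas enter the proofs. Analytic continuation in the nuisance parameter, used for necessity, is Linnik's method \cite{linnik}. The link between similar tests and a differential operator attached to the hypothesis goes back to Wijsman \cite{wijsman}. Most of our work lies in solving the resulting free boundary problem globally.

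We now reduce the problem to an integral equation. For $\delta>0$ put
\[
\theta=\frac{\sigma_2^2}{\delta},\qquad u=\frac1{1+\theta},\qquad v=\frac1\theta,\qquad R=1-u=\frac1{1+v}=\frac{1}{1+n_2\sigma_r}.
\]
Then $X=S_1/(2\delta)$ and $S=S_2/(2\delta)$ are distributed as $Z_a/u$ and $Z_b/v$. For measurable $g:(0,\infty)\to[0,\infty]$ write $\Pi_g(\theta)=\Pr(X\le g(S))$.

Call $g$ a \emph{regular curve} if it is smooth and positive on $[0,\infty)$ and
\[
\rho(t)=tg'(t)/g(t)
\]
lies in $(0,1)$ for all $t>0$. Then $g(t)/t$ decreases strictly from $\infty$ to a limit $c\ge0$. Put $\ell_g=0$ if $S_1\le cS_2$. Otherwise let $\ell_g$ be the unique positive root of
\begin{equation}\label{limit}
2\ell\,g\big(S_2/(2\ell)\big)=S_1 .
\end{equation}
The statistic $\ell_g$ is regular, and $\{\ell_g\le\delta\}=\{X\le g(S)\}$. We therefore look for regular curves with $\Pi_g$ constant.

Let $G$ and $f$ be the distribution function and density of $Z_a$. Let $I(x)=\sum_{j\ge0}x^j/(j!)^2$, so that $I'+xI''=I$. Define
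\[
M(x,\tau)=e^{-\tau}\int_0^xx'f(x')I'(x'\tau)\,dx',\qquad
\V g(t)=G(g(t))+\int_0^t(s/t)^{b-1}M(g(s),t-s)\,ds .
\]
For $g\equiv\infty$ this gives a smooth function $\V\infty$ on $[0,\infty)$, with value $1$ and derivative $a/b$ at $0$.

\begin{lemma}\label{volterra}
\begin{itemize}
\item[(i)] For every measurable $g$,
\begin{equation}\label{laplace}
\Pi_g(\theta)=\frac{u^av^b}{\Gamma(b)}\int_0^\infty e^{-vt}t^{b-1}\V g(t)\,dt .
\end{equation}
Hence $\Pi_g\equiv\gamma$ if and only if $\V g=\gamma\V\infty$ almost everywhere.
\item[(ii)] Let $\phi$ be smooth on $[0,\infty)$ with $0<\phi(0)<1$. The equation $\V g=\phi$ has a unique maximal continuous solution $g:[0,T)\to(0,\infty)$. If $T<\infty$, its values do not stay in a compact subset of $(0,\infty)$. The solution is smooth and depends continuously on $\phi$, uniformly on compact subintervals of $[0,T)$. With $q=g(0)$,
\begin{equation}\label{start}
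\V g(0)=G(q),\qquad(\V g)'(0)=f(q)\{g'(0)-q/b\}+aG(q)/b .
\end{equation}
\end{itemize}
\end{lemma}

\prf Termwise integration gives
\begin{equation}\label{kernels}
e^{xR}=1+\int_0^\infty e^{-(1+v)\tau}xI'(x\tau)\,d\tau,\qquad Re^{xR}=\int_0^\infty e^{-(1+v)\tau}I(x\tau)\,d\tau .
\end{equation}
The density of $X$ is $u^af(x)e^{xR}$. So (i) follows from Tonelli's theorem and uniqueness of Laplace transforms.

For (ii), solve the equation for the term $G(g(t))$. The functions $G^{-1}$ and $M$ are locally Lipschitz, and $(s/t)^{b-1}\le1$ since $b\ge1$. Picard iteration and Gronwall's inequality give existence, uniqueness, continuation and continuous dependence. The derivative of the integral in $\V g$ is
\[
M(g(t),0)+\int_0^1s^{b-1}\{tM_\tau-(b-1)M\}\big(g(ts),t-ts\big)\,ds .
\]
This is as smooth as $g$ on $[0,T)$, so $g$ is smooth by induction. At $t=0$ it equals $M(q,0)/b=\{aG(q)-qf(q)\}/b$, which gives (\ref{start}). \done

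We write $g_\gamma$ for the maximal solution of
\begin{equation}\label{eq}
\V g=\gamma\V\infty .
\end{equation}
By (\ref{start}), $g_\gamma(0)=q_\gamma:=G^{-1}(\gamma)$ and $g_\gamma'(0)=q_\gamma/b$. Let $c_\gamma$ be the $\gamma$-quantile of $Z_a/Z_b$, so that $c_\gamma\le1$ means $\gamma\le\gamma^*$. If $g_\gamma$ exists on $[0,\infty)$ and $g_\gamma(t)/t$ is nonincreasing, then letting $\theta\to\infty$ in $\Pi_{g_\gamma}(\theta)=\gamma$ shows that
\begin{equation}\label{slope}
g_\gamma(t)/t\downarrow c_\gamma .
\end{equation}

Section \ref{s2} proves uniqueness and the necessity of $\gamma\le\gamma^*$. Section \ref{s3} proves sufficiency for $p_2\ge50$. Two-sided intervals are constructed in Section \ref{s4}, and Section \ref{s5} concludes.

\section{A necessary condition for an exact limit}\label{s2}

The result of this section holds for every design.

\begin{theorem}\label{nec}
If $\ell$ is a monotone exact limit of level $\gamma$, then $\gamma\le\gamma^*$. Moreover, $\max(\ell,0)$ is determined almost everywhere by $\gamma$.
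\end{theorem}

\prf For $\delta>0$ let $g^\delta(s)=\sup\{x>0:\ell(2\delta x,2\delta s)\le\delta\}$, with $\sup\emptyset=0$. By monotonicity $\Pi_{g^\delta}\equiv\gamma$, so $g^\delta$ satisfies (\ref{eq}) almost everywhere. The integral in $\V g^\delta$ is continuous in $t$. After a change on a null set, $g^\delta$ is therefore a continuous map of $[0,\infty)$ into $[0,\infty]$. It agrees with $g_\gamma$ on the maximal interval $[0,T)$.

The events $\{\ell\le\delta\}$ increase with $\delta$, which gives
\[
g^\delta(t)/t\le g^{\delta t/s}(s)/s\qquad(0<s<t).
\]
Hence $g_\gamma(t)/t$ is nonincreasing. If $T<\infty$, Lemma \ref{volterra}(ii) forces $g^\delta(T)=0$ for every $\delta$. The last inequality then gives $g^\delta=0$ on $[T,\infty)$. So $\gamma\le\Pr(S\le T)$, which fails for large $\theta$. Thus $T=\infty$, and each event $\{\ell\le\delta\}$ is determined up to a null set. This proves the second assertion.

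Suppose now that $c=c_\gamma>1$. By (\ref{slope}), $g_\gamma(s)\ge cs$. Let $R$ be complex, with $u=1-R$ and $v=1/R-1$. The function
\[
\mathcal F(R)=\iint_{x>g_\gamma(s)}x^{a-1}s^{b-1}e^{-ux-vs}\,dx\,ds
\]
is holomorphic where $R\ne0$, $\operatorname{Re}u>0$ and $\operatorname{Re}(cu+v)>0$. This open set contains
\[
\{R\neq0:\ 0\le\operatorname{Re}R<1-1/c\}\quad\text{and}\quad\{\operatorname{Re}R\le0,\ |R|>1/(c-1)\}.
\]
It therefore contains a path that starts at a small positive $R$ and ends by running to $-\infty$ along the real axis.

For $0<R<1$ we have $\mathcal F=(1-\gamma)\Gamma(a)\Gamma(b)u^{-a}v^{-b}$. By continuation, $|u|^a|v|^b|\mathcal F|$ is a positive constant along the path. But as $R\to-\infty$ we have $u\to\infty$, $v\to-1$ and
\[
0\le\mathcal F(R)\le\iint_{x>s>0}x^{a-1}s^{b-1}e^{-(u-2)x}\,dx\,ds=O(u^{-a-b}).
\]
This is a contradiction. \done

\begin{example}
The catapult data analysed in \cite{mp} have $p_1=7$ and $p_2=16$. The upper $5\%$ point of $F_{7,16}$ is about $2.66$, which exceeds $16/7$. This design has no monotone exact $95\%$ lower limit for $\sigma_1^2$.
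\end{example}

\section{Exact limits up to the threshold}\label{s3}

From now on $1\le p_1\le p_2$ and $p_2\ge50$. We put $A=a-\frac12$ and $B=b-\frac12$, so that $0\le A\le B$ and $B\ge24.5$.

\begin{theorem}\label{main1}
Let $1\le p_1\le p_2$ and $p_2\ge50$. A monotone exact limit of level $\gamma$ exists if and only if $\gamma\le\gamma^*$. In that case $g_\gamma$ is a regular curve, and (\ref{limit}) with $g=g_\gamma$ defines a regular exact limit $\ell_\gamma$. It is positive exactly when the $F$ test of size $1-\gamma$ rejects $\sigma_1^2=0$.
\end{theorem}

We must show that $g_\gamma$ exists for all $t$ and satisfies $0<\rho<1$. To do so we attach a solution of a wave equation to the curve, and use its energy to keep $\rho$ close to an explicit estimate of $R$.

\subsection{A wave equation attached to the curve}

Let $g$ be smooth and positive with $g'>0$ on $[0,t_0]$, and let $q=g(0)$. Put $t_x=g^{-1}(x)$ for $x\ge q$ and $t_x=0$ for $x\le q$. Let $N(t)=g(t)^at^{b-1}e^{t-g(t)}$. For $0\le x\le g(t)$ and $0\le t\le t_0$ define
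\[
\psi_g(x,t)=N(t)\rho(t)+\int_{t_x}^tN(s)\{\rho(s)(g(s)-x)I'-I\}\,ds,
\]
where $I$ and $I'$ are evaluated at $(g(s)-x)(t-s)$.

\begin{lemma}\label{field}
\begin{itemize}
\item[(i)] The function $\psi=\psi_g$ is $C^3$ and satisfies $\psi_{xt}=-\psi$. On the graph of $g$ we have $\psi=N\rho$ and $\psi_x=N/g'$. As $t\to0$, $\partial_x^j\psi=O(t^{b-j})$ for $j=0,1,2$.
\item[(ii)] If $g$ satisfies (\ref{eq}) on $[0,t_0]$, then $\psi_g=0$ for $x\le q$.
\item[(iii)] Let $g_+$ be a second such curve with $g_+(0)>q$. If $\V g-\V g_+$ is a constant multiple of $\V\infty$ on $[0,t_0]$, then $\psi_g=\psi_{g_+}$ for $x\le q$.
\end{itemize}
\end{lemma}

\prf Since $N$ is $t^{b-1}$ times a smooth function and $b\ge25$, the function $\psi$ is $C^3$. Using $I'+xI''=I$ we find
\[
\psi_x=\frac{N(t_x)}{g'(t_x)}+\int_{t_x}^tN(s)\{(t-s)I'-\rho(s)I\}\,ds .
\]
One more differentiation gives $\psi_{xt}=-\psi$. The rest of (i) can be read from these formulas.

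For (ii), extend $g$ smoothly to $[0,\infty)$ with $g$ and $g'$ positive and bounded. Differentiating $\Pi_g(\theta)=E\,G(ug(\theta Z_b))$ gives
\[
\Pi_g'(\theta)=\frac{u^av^{b+1}}{\Gamma(a)\Gamma(b)}\int_0^\infty g^as^{b-1}e^{-ug-vs}(\rho-R)\,ds .
\]
Let $\mathcal L(v)$ be the Laplace transform of $t^{b-1}(\V g-\gamma\V\infty)$, a function that vanishes on $[0,t_0]$. For $x\le q$, (\ref{kernels}) and (\ref{laplace}) give
\[
\frac1v\int_0^\infty e^{-vt}e^{-t}\psi_g(x,t)\,dt
=\frac{\Gamma(a)\Gamma(b)e^{-xR}}{u^av^{b+2}}\,\Pi_g'(\theta)
=-\Gamma(a)e^{-xR}\Big\{\mathcal L'(v)+\frac{aR+b}{v}\mathcal L(v)\Big\}.
\]
Each of $e^{-xR}$, $R$ and $1/v$ is the Laplace transform of a signed measure on $[0,\infty)$. The right side is therefore the transform of a function that vanishes on $[0,t_0]$. The left side is the transform of $\int_0^te^{-s}\psi_g(x,s)\,ds$, and (ii) follows. The same argument applied to $\psi_g-\psi_{g_+}$ proves (iii). \done

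\subsection{An auxiliary estimate of the variance ratio}

For $t>0$ and $0<x<2t+3B$, define $z=z(x,t)\in(0,1)$ by
\begin{equation}\label{cubic}
(1-z)(t/z+xz)=Az+B .
\end{equation}
This is the likelihood equation for $R$ at $(X,S)=(x,t)$, with each of $p_1,p_2$ reduced by one.

The left side minus the right side is positive near $z=0$ and negative at $z=1$. At a root with nonnegative derivative we would have $t\le xz^2(1-2z)\le x/27$. Then $B\le2xz(1-z)^2\le8x/27$, and $x-2t\ge25B/8$, which is excluded. So the root is unique and simple, and it is smooth and increasing in $x$. By the implicit function theorem, $z/t$ extends smoothly to $t=0$ with value $1/B$. Put
\[
\eps=1-z,\qquad k=\frac{xz^2}{t},\qquad\beta=Az+B,\qquad\omega=\frac{Az}{\beta},\qquad\kappa=\frac k{1+k}.
\]
These quantities and $k/z$ are continuous on $\mathcal O=\{t\ge0,\ 0<x<2t+3B\}$. Equation (\ref{cubic}) gives
\begin{equation}\label{param}
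\eps(1+k)t=z\beta,\qquad x-t=\frac{\beta}{1+k}\cdot\frac{k/z-z}{\eps}.
\end{equation}
We shall work in the region
\[
\mathcal R=\{(x,t)\in\mathcal O:\Phi\le1\},\qquad\Phi=(k/z)(1-\eps/6).
\]
Finally, let $y=(1-kz)/\eps$, $L=\omega(1+k)-k$ and $d_0=1-2\eps\kappa$.

\begin{lemma}\label{region}
\begin{itemize}
\item[(i)] On $\mathcal R$ we have $k<1$ and $x\le t+2.4B$. In particular $\mathcal R$ is closed in $\{x>0,\ t\ge0\}$.
\item[(ii)] If $x\le t+B/4$, then $k/z\le1-\eps/2$, and so $\Phi<1$.
\item[(iii)] On $\mathcal R$,
\begin{gather*}
\eps\omega\le0.172,\qquad\eps\kappa\le0.185,\qquad d_0\ge0.63,\qquad(1+k)/d_0\le2.41,\\
y\ge1+5k/6,\qquad-k\le L\le0.172\,y,\qquad0<1+2kz-2\eps L\le1+2k .
\end{gather*}
\end{itemize}
\end{lemma}

\prf On $\mathcal R$ we have $k\le6z/(5+z)<1$ and $k/z-z\le6\eps/5$. Since $\beta\le2B$, (\ref{param}) gives (i).

In (ii), (\ref{param}) gives $k/z-z\le\eps(1+k)/4$. If $k\ge1$, the left side is at least $k(1/z-z)\ge2k\eps$, which is impossible. So $k<1$ and $k/z\le z+\eps/2$.

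For (iii), $A\le B$ gives $\omega\le z/(1+z)$, and $\eps z/(1+z)\le3-2\sqrt2<0.172$. Next, $\eps\kappa\le6z(1-z)/(5+7z)\le0.185$, because $6z^2-4.705z+0.925$ has no real root. Since $\eps\le6(1-k)/(6-k)$,
\[
\frac{1+k}{d_0}\le\frac{6+11k+4k^2-k^3}{6-7k+11k^2}.
\]
This is at most $2.41$ if $k^3+22.51k^2-27.87k+8.46\ge0$. As $k^3\ge1.08k-0.432$, it is enough that $22.51k^2-26.79k+8.028$ has no real root, which is the case.

The identity $y=1+k+(z-k)/\eps$ and the bound $z-k\ge-k\eps/6$ give $y\ge1+5k/6$. Clearly $-k\le L\le(z-k)/(1+z)$, so $\eps L\le0.172$. Since $y\ge(1-k)/\eps$ and $z-k\le z(1-k)$, we also get $L\le y\eps z/(1+z)\le0.172y$. The last claim follows from $\eps L\le0.172$ and $kz-\eps L\le k$. \done

Now evaluate these quantities along a curve $x=g(t)$ with $g'>0$. We compare $\rho$ with $z$ through
\[
r=\rho/z=1+\eps\xi,\qquad w=1/r-r,\qquad m=1-z\xi .
\]
Thus $g'=rk/z$ and $1-\rho=\eps m$. Let $P=tz'/z$ and $K=tk'/k$, where primes denote derivatives along the curve. The definition of $k$ gives $K=2P-\eps m$. The first identity in (\ref{param}) gives $1+\kappa K=P(1/\eps+\omega)$. With $d=d_0+\eps\omega$ we obtain
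\begin{equation}\label{PK}
P=\frac{\eps(1-\eps\kappa m)}d,\qquad K=\frac{\eps\{2-m(1+\eps\omega)\}}d,\qquad K-P=\frac{\eps\{z\xi+\eps m(\kappa-\omega)\}}d .
\end{equation}

Suppose that $|w|\le\eps/4$. Then $r<8/7$, and $|r-1|=|w|r/(1+r)$ gives
\begin{equation}\label{xi}
-\frac18\le-\frac{|w|}{2\eps}\le\xi\le\frac{8|w|}{15\eps}<\frac17,\qquad\text{so that}\quad0<\rho<1 .
\end{equation}
If the point also lies in $\mathcal R$, then $m(1+\eps\omega)<2$, and (\ref{PK}) yields
\begin{equation}\label{PKb}
\frac{\eps}{1+\eps\omega}\le P\le\frac\eps{d_0},\qquad0<K\le\frac{\eps(1+\max(\xi,0))}{d_0}.
\end{equation}
Over any interval on which both conditions hold we therefore have
\begin{equation}\label{int}
\int z\eps\,\frac{dt}t=\int\frac\eps P\,dz\le1.172 .
\end{equation}

Put $Q=Nz=k^{1/2}g^At^Be^{t-g}$. Then $(\log Q^2)'=2\nu+K/t$, where $\nu=1-g'+(A\rho+B)/t$. Substituting (\ref{param}) gives
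\begin{equation}\label{nu}
z\nu/\eps=y-\xi(kz-\eps L).
\end{equation}

\subsection{An energy inequality}

Let $\varphi$ be a $C^3$ solution of $\varphi_{xt}=-\varphi$ on $\{0\le x\le g(t)\}$ that vanishes for $x\le q$. With $k=k(g(t),t)$ define
\[
\chi=k\varphi_x-\varphi,\qquad Y=-k\varphi-\varphi_t,\qquad H(t)=\int_q^{g(t)}\Big(\frac{\chi^2}k+k\chi_x^2\Big)dx,\qquad h=\frac{\sqrt H}Q .
\]
Outside integrals, functions of $(x,t)$ are evaluated on the curve. Put $\Xi=(rg'\chi_x-Y/r)/Q$.

\begin{lemma}\label{energy}
We have $|\chi|\le Qh$. At any $t>0$ where the curve lies in $\mathcal R$, $|w|\le\eps/4$ and $h>0$,
\begin{equation}\label{en}
t\Big(\log\frac{h^2}{\eps^2}\Big)'\le-\frac\beta{1+k}\Big\{y-\xi(1+2kz-2\eps L)-\frac{r^2}{y+5\xi}\Big(\frac{z\Xi}{\eps h}\Big)^2\Big\}+K\Big(2+\frac{k^2\varphi_x^2-\varphi^2}{H}\Big)+\frac{2zP}\eps .
\end{equation}
\end{lemma}

\prf First, $\chi^2=2\int\chi\chi_x\,dx\le H$. Next, $\chi_t=Y+k'\varphi_x$ and $Y_x=-\chi$, and $\chi$, $Y$ and $\varphi_x$ vanish at $x=q$. From $k\varphi_{xx}=\chi_x+\varphi_x$ we get
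\[
2\chi\varphi_x+2k^2\chi_x\varphi_{xx}=2k\chi_x^2+(2k\chi\varphi_x-\chi^2)_x .
\]
Differentiating $H$ and using these identities gives
\[
H'=\Big(\frac{g'}k-k\Big)\chi^2+\Big(kg'\chi_x^2-\frac{Y^2}k\Big)+\frac Kt\Big\{\int_q^{g}\Big(3k\chi_x^2-\frac{\chi^2}k\Big)dx+k^2\varphi_x^2-\varphi^2\Big\}.
\]
The first term equals $(\eps/z)(y+\xi)\chi^2$ and is at most $(\eps/z)(y+\xi)H$. For the second, put $Z=Y/r$ and note that $r^5-kz\ge\eps(y+5\xi)>0$. Maximizing over $Z$,
\[
kg'\chi_x^2-\frac{Y^2}k=\frac z{r^3}(Z+Q\Xi)^2-\frac{r^2}kZ^2\le\frac{zr^2Q^2\Xi^2}{r^5-kz}\le\frac{zr^2Q^2\Xi^2}{\eps(y+5\xi)} .
\]
In the third term, $K>0$ and the integral is at most $3H$. Now subtract $(\log Q^2)'$ and $(\log\eps^2)'=-2zP/(\eps t)$ from $H'/H$. Using (\ref{nu}) and $t\eps/z=\beta/(1+k)$ we obtain (\ref{en}). \done

The boundary values of $\psi=\psi_g$ determine the terms in (\ref{en}). By Lemma \ref{field}(i), $\psi=Qr$ and $k\psi_x=Q/r$ on the curve. So $\psi\psi_x=Q^2/k$ has logarithmic derivative $2\nu$. Form $\chi$, $Y$ and $\Xi$ from $\psi$. Along the curve,
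\[
(\psi)'=N-k\psi-Y,\qquad k(\psi_x)'=N-k\psi+g'\chi_x .
\]
It follows that $\Xi=2\nu-(r+1/r)(1/z-kr)$. By (\ref{nu}) and $1-kzr=\eps(y-kz\xi)$ we arrive at
\begin{equation}\label{bdry}
\chi=Qw,\qquad\frac{z\Xi}\eps=-\frac{wJ}{1+r},\qquad\text{where }J=2rL-\eps\xi(y-kz\xi).
\end{equation}
This calculation does not require $\psi$ to vanish for $x\le q$. Define
\[
U=\frac{r^2J^2}{(1+r)^2(y+5\xi)},\qquad\Lambda=y-\xi(1+2kz-2\eps L)-U .
\]

\begin{lemma}\label{damp}
At a point of $\mathcal R$ with $|w|\le\eps/4$ we have $U\le y$ and $\Lambda\ge y/5\ge(1+k)/6$. If also $\xi\le0$, then
\[
\frac{24.5\,\Lambda}{1+k}\ge\frac{10.1}{d_0}+0.07 .
\]
\end{lemma}

\prf We use Lemma \ref{region}(iii) and (\ref{xi}). They imply $y\ge\frac56(1+k)$, $k\le\frac6{11}y$ and $1+2k\le\frac{18}{11}y$.

Let $\xi>0$. Then $|J|\le(\frac{16}7\cdot\frac6{11}+\frac17)y<1.39y$ and $r/(1+r)<8/15$, so $U\le0.55y$. Also $\xi(1+2k)\le0.24y$. Hence $\Lambda\ge y/5$.

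Let $\xi\le0$. Then $r\le1$ and $-2k\le J\le(0.344+\frac9{64})y<y/2$. Therefore
\[
\Lambda\ge y-U,\qquad U\le\frac{\max(k,y/4)^2}{y-5/8}.
\]
If $k\ge y/4$, then $U\le k^2/(\frac38+\frac56k)\le\frac56k$, so $\Lambda\ge\max(1,\frac6{11}y)$. The displayed claim follows from $(24.5-10.1\times2.41)/2>0.07$. If $k<y/4$, then $U\le y/6$ and $\Lambda\ge\frac56y\ge\frac{25}{36}(1+k)$. The claim follows from $24.5\times\frac{25}{36}>17$ and $10.1/0.63<16.1$. \done

\begin{lemma}\label{apriori}
Let $\eta=24.5/(4B)\le1/4$. If $g_\gamma$ exists on $[0,t_0]$ and its graph there lies in $\mathcal R$, then $g_\gamma'>0$ and $|w|<\eta\eps$ on $(0,t_0]$. In particular $0<\rho<1$ there.
\end{lemma}

\prf Since $g_\gamma'(0)=q_\gamma/b$, we have $r\to B/b$ as $t\to0$. So $g_\gamma'>0$ and $|w|\le\eps/4$ on some interval $(0,t_1]$. On any such interval, Lemma \ref{field}(ii) allows us to take $\varphi=\psi_{g_\gamma}$ in Lemma \ref{energy}. By (\ref{bdry}) we get $|w|\le h$ and, where $h>0$,
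\[
t\Big(\log\frac{h^2}{\eps^2}\Big)'\le-\frac{B\Lambda}{1+k}+K\Big(2+\frac{w(r+1/r)}{h^2}\Big)+\frac{2zP}\eps .
\]
Suppose that $h\ge\eta\eps$. If $\xi>0$, then $w<0$. By (\ref{PKb}) the last two terms sum to at most $2.3/d_0<3.7$, while $B\Lambda/(1+k)>4$. If $\xi\le0$, we use $r+1/r=(4+w^2)^{1/2}<2.02$. The last two terms then sum to at most
\[
\frac{2\eps+2.02/\eta+2z}{d_0}\le\frac B{24.5}\cdot\frac{10.1}{d_0},
\]
and Lemma \ref{damp} applies. In both cases,
\begin{equation}\label{barrier}
h\ge\eta\eps\quad\Longrightarrow\quad t\big(\log(h^2/\eps^2)\big)'\le-0.07 .
\end{equation}

If $h\ge\eta\eps$ at some $t_2\le t_1$, integrating (\ref{barrier}) backwards gives $h^2/\eps^2\ge\eta^2(t_2/t)^{0.07}$ for $t<t_2$. However, as $t\to0$ both $k$ and $g_\gamma-q_\gamma$ are of exact order $t$, and $Q$ is of exact order $t^b$. So $h$ is bounded near $0$ by Lemma \ref{field}(i), a contradiction. Hence $|w|\le h<\eta\eps$ on $(0,t_1]$. This inequality is strict, and (\ref{xi}) keeps $r\ge7/8$, so by continuity we may take $t_1=t_0$. \done

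\subsection{Proof of Theorem \ref{main1}}

Necessity is Theorem \ref{nec}. Let $\mathcal G$ be the set of $\gamma\in(0,1)$ for which $g_\gamma$ exists on $[0,\infty)$ and has its graph in $\mathcal R$. For $\gamma\in\mathcal G$, Lemma \ref{apriori} shows that $g_\gamma$ is a regular curve. Then $\ell_\gamma$ is exact by Lemma \ref{volterra}(i), and the statement about the $F$ test is (\ref{slope}). It remains to prove that $(0,\gamma^*]\subset\mathcal G$.

\emph{Step 1: $\mathcal G$ is closed in $(0,1)$.} While the graph stays in $\mathcal R$ we have $q_\gamma\le g_\gamma(t)\le t+2.4B$, so the solution continues. By continuous dependence and Lemma \ref{region}(i), a limit of points of $\mathcal G$ has its graph in $\mathcal R$ on its whole interval of existence. It therefore belongs to $\mathcal G$.

\emph{Step 2: if the graph lies in $\mathcal R$ on $[0,t_1]$ and $g_\gamma(t_1)<t_1+B/4$, then $\gamma\in\mathcal G$.} As long as $g_\gamma\le t+B/4$ after time $t_1$, Lemmas \ref{region}(ii) and \ref{apriori} give
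\[
g_\gamma'=rk/z\le(1+\eps/7)(1-\eps/2)<1 .
\]
So the inequality persists for all $t\ge t_1$. Taking $t_1=0$ shows that $\mathcal G$ contains all small $\gamma$.

\emph{Step 3: if $\gamma\in\mathcal G$, then $\Phi<1$ along the whole graph.} Where $t>0$ and $k\ge z$, we have $\kappa\ge z/(1+z)\ge\omega$. By (\ref{PK}) and (\ref{xi}),
\[
t(\log\Phi)'=K-P+\frac{zP}{6-\eps}\ge\frac{\eps z}d\Big(-\frac18+\frac{1-0.185\cdot\frac98}{6}\Big)>0 .
\]
If $\Phi=1$ at some $t\ge0$, then $k/z>1$ nearby. So $\Phi$ would exceed $1$ immediately afterwards, contrary to $\gamma\in\mathcal G$.

\emph{Step 4: every $\gamma\in\mathcal G$ with $\gamma<\gamma^*$ is an interior point of $\mathcal G$.} Here $c_\gamma<1$, so (\ref{slope}) gives a $t_1$ with $g_\gamma(t_1)<t_1$. By Step 3 and continuous dependence, the hypotheses of Step 2 hold at all nearby levels.

Since $(0,\gamma^*)$ is connected, it is contained in $\mathcal G$. Step 1 adds the point $\gamma^*$. \done

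\section{Two-sided confidence intervals for $\sigma_1^2$}\label{s4}

\subsection{Intervals with exactly equal tails}

Two exact limits give an exact interval provided that they do not cross.

\begin{corollary}\label{equal}
Let $1\le p_1\le p_2$, $p_2\ge50$ and $\gamma_1<\gamma_2\le\gamma^*$. Suppose that $\gamma_2-\gamma_1\ge4.3\sqrt{p_1}/(p_2-1)$, which holds whenever $\gamma_2-\gamma_1\ge2/3$. Then $\ell_{\gamma_2}\le\ell_{\gamma_1}$, and $\Pr(\ell_{\gamma_2}\le\delta\le\ell_{\gamma_1})=\gamma_2-\gamma_1$ for all $\delta>0$ and $\sigma_2^2>0$.
\end{corollary}

\prf It suffices to show that $g_{\gamma_1}<g_{\gamma_2}$. Mark quantities on the two curves by the subscripts $1$ and $2$. Up to a first meeting point we have $z_2\ge z_1$, since $z$ increases with $x$. By Lemma \ref{apriori} and (\ref{xi}),
\[
t\big(\log(g_{\gamma_2}/g_{\gamma_1})\big)'=\rho_2-\rho_1\ge-\tfrac12\eta z_2\eps_2-\tfrac8{15}\eta z_1\eps_1 .
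\]
By (\ref{int}), the logarithm can fall by at most $1.22\eta$. Stirling's formula gives $xf(x)\le(a/2\pi)^{1/2}$. So the initial value $\log(q_{\gamma_2}/q_{\gamma_1})$ is at least $(\gamma_2-\gamma_1)(2\pi/a)^{1/2}$, which exceeds $1.22\eta$. The curves never meet. \done

\begin{example}\label{ex95}
Consider model (\ref{model}) with $p_2\ge50$. If $p_1\le p_2/2$, as is the case when $n_2\ge3$, then $1-\gamma^*$ is at most the probability that a Beta$(b/2,b)$ variable exceeds $1/2$. That density is log-concave with logarithmic slope $-b$ at $1/2$. Bounding its value there by Stirling's formula gives
\begin{equation}\label{tail}
1-\gamma^*\le\frac4{\sqrt{6\pi b}}\Big(\frac{27}{32}\Big)^{b/2}<0.023 .
\end{equation}
If $n_2=2$, then $b=a+\frac12$ and $\gamma^*\le\frac12+\frac12\sup f<0.55$. Thus a $95\%$ interval with monotone endpoints and both error probabilities exactly $2.5\%$ exists if and only if $n_2\ge3$.
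\end{example}

\subsection{Exact intervals beyond the threshold}

Theorem \ref{nec} concerns each error probability separately. We now show that their sum can be held constant even when one of them cannot.

\begin{theorem}\label{main2}
For each $\alpha\in(0,1)$ there is a number $p_0(\alpha)$ with the following property. If $p_2\ge p_0(\alpha)$ and $1\le p_1\le p_2$, there are regular statistics $\underline\ell\le\overline\ell$ such that
\[
\Pr(\underline\ell\le\delta\le\overline\ell)=1-\alpha\qquad\text{for all }\delta>0,\ \sigma_2^2>0 .
\]
As $p_2\to\infty$, both $\Pr(\delta<\underline\ell)$ and $\Pr(\delta>\overline\ell)$ tend to $\alpha/2$, uniformly in $p_1$, $\delta$ and $\sigma_2^2$.
\end{theorem}

When $p_1\le p_2/2$, this follows from (\ref{tail}) and Corollary \ref{equal}. So we assume that $B/3\le A\le B$ and that $B$ is large. The positive constants $C,C_1$, and those implied by $\asymp$, depend only on $\alpha$. All $o(1)$ terms are uniform as $B\to\infty$. The plan is to take a likelihood ratio contour as the upper curve, and to let the lower curve absorb its error exactly.

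Let $j(x)=x-1-\log x$, and define
\[
D(x,t;R)=A\,j(ux/A)+B\,j(vt/B),\qquad u=1-R,\quad v=1/R-1 .
\]
By (\ref{cubic}) this is stationary in $R$ at $R=z$. Put $D(x,t)=D(x,t;z)$ and $\Delta=\eps x-A$. Then $\eps t/z=B-z\Delta$, and hence
\begin{equation}\label{dev}
\begin{gathered}
D=A\,j\Big(1+\frac\Delta A\Big)+B\,j\Big(1-\frac{z\Delta}B\Big),\qquad\frac kz=\frac{A+\Delta}{B-z\Delta},\\
x=A\Big(1+\frac tB\Big)+\frac\Delta\eps\Big(1+\frac{Az^2}B\Big).
\end{gathered}
\end{equation}
Along any curve, stationarity gives
\begin{equation}\label{drift}
tD'=\Delta(\rho-z)=\Delta z\eps\xi .
\end{equation}

Let $(2D_0)^{1/2}$ be the upper $\alpha/2$ point of the standard normal law. Put $q_-=q_{\alpha/2}$ and $q_+=q_{1-\alpha/2}$. By the central limit theorem $D(q_\pm,0)\to D_0$. Let $\mathcal B_+$ and $\mathcal B_-$ be the parts of $\{D_0/2\le D\le2D_0\}\subset\mathcal O$ on which $\Delta>0$ and $\Delta<0$. On both of them (\ref{dev}) gives
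\begin{equation}\label{band}
|\Delta|\asymp\sqrt B,\qquad\frac z\eps=\frac tB(1+o(1)),\qquad\frac kz=\frac AB+o(1),\qquad x=A\Big(1+\frac tB\Big)(1+o(1)).
\end{equation}
In particular they stay away from the line $x=2t+3B$. Also $\mathcal B_-\subset\mathcal R$, since $k/z<1$ there.

Let $g_+$ solve $g_+'=g_+z(g_+,t)/t$ with $g_+(0)=q_+$. Then $\rho=z$ on this curve, so $D$ is constant along it by (\ref{drift}). It stays in $\mathcal B_+$, exists for all $t$, and is a regular curve with $1/4\le g_+'\le2$. Put $\Psi=\psi_{g_+}$. The next lemma shows that $\Psi$ is small where the lower curve will run.

\begin{lemma}\label{external}
Let $(x_0,t)\in\mathcal B_-$ with $t>0$. Let $z$, $\eps$, $k$ and $Q=k^{1/2}x_0^At^Be^{t-x_0}$ be evaluated at this point. There,
\[
|\Psi|/z+|\Psi_t|+|\Psi_x|+|\Psi_{xx}|\le CQ\eps/t .
\]
\end{lemma}

\prf We use $s\in(0,t]$ as the running time, and mark quantities on the curve $g_+$ at time $s$ by a subscript $+$. By (\ref{dev}) and (\ref{band}),
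\begin{equation}\label{compare}
g_+(t)-x_0\ge\frac{\sqrt B}{C\eps},\qquad\frac{zs}{Ct}\le k_+\le Cz,\qquad\eps_+\le\frac{C\eps t}s,\qquad1+t\le\frac{CB}\eps .
\end{equation}
Since $\eps_+k_+\le\frac14+o(1)$, formula (\ref{PK}) with $\xi=0$ gives $0<K_+\le3\eps_+$.

\emph{An approximate solution.} Let $\zeta=(x-g_+(s))/k_+\le0$ and $\Psi^0(x,s)=Q_+e^\zeta$. On the curve $g_+$, the functions $\Psi^0$ and $\Psi^0_x$ agree with $\Psi$ and $\Psi_x$. As $r_+=1$, we have $\nu_+=1/z_+-k_+$ and $g_+'=k_+/z_+$. Differentiation then gives
\[
\Psi^0_{xs}+\Psi^0=\mathcal E,\qquad\mathcal E=-\frac{K_+}{sk_+}\Big(\zeta+\frac12\Big)\Psi^0 .
\]
Put $W(x,s)=\exp\{-z(x-x_0)+(s-t)/z\}$. From the definition of $D$,
\[
Q_+=Q\,(k_+/k)^{1/2}\,W(g_+(s),s)\exp\{D(x_0,t)-D(g_+(s),s;z)\}.
\]
Here $D(x_0,t)\le2D_0$, while $D(g_+(s),s;z)\ge8j(\eps s/(zB))$ and $\eps t/(zB)=1+o(1)$. Consequently
\begin{equation}\label{Qplus}
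Q_+\le CQ\,(s/t)^8\,W(g_+(s),s).
\end{equation}
By (\ref{compare}) there is a constant $C_1$ such that, with $M_0=C_1Q\eps/t$,
\[
\int_0^{g_+(s)}|\mathcal E(x,s)|\,dx\le\frac{3K_+Q_+}{2s}\le M_0W(g_+(s),s).
\]

\emph{The remainder.} The function $F=\Psi-\Psi^0$ satisfies $F_{xs}=-F-\mathcal E$. It vanishes with its first derivatives on the curve $g_+$ and at $s=0$. With $t_x$ defined from $g_+$, we obtain
\[
|F_s(x,s)|\le M_0W(g_+(s),s)+\int_x^{g_+(s)}\!\!\int_{t_{x'}}^s|F_s(x',s')|\,ds'\,dx' .
\]
The function $M_0W$ satisfies the reverse inequality, because
\[
\int_x^{g_+(s)}\!\!\int_{-\infty}^sW(x',s')\,ds'\,dx'=W(x,s)-W(g_+(s),s).
\]
The double integral is a positive Volterra operator whose powers tend to zero. Iterating gives $|F_s|\le M_0W$, and then $|F|\le M_0zW$.

\emph{Derivatives in $x$.} Consider the segment $x=x_0$, $t_{x_0}\le s\le t$. On it $g_+(t)-x_0\le g_+(s)-x_0+2(t-s)$. So (\ref{compare}) gives
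\[
W(g_+(s),s)e^{\zeta/2}\le\exp\Big\{-\frac{t-s}z-\frac{g_+(s)-x_0}{2k_+}\Big\}\le\exp\Big\{-\frac{\sqrt B}{C\eps z}\Big\}.
\]
Each of $\Psi^0$, $\Psi^0_s$, $\Psi^0_x$, $\Psi^0_{xx}$, $\mathcal E$ and $\mathcal E_x$ is at most $CQ_+e^{\zeta/2}(t/(sz))^3$ in absolute value. The exponential above is smaller than any fixed power of $\eps z/B$ when $B$ is large. By (\ref{Qplus}), all six functions are therefore at most $M_0/(1+t)^2$ in absolute value on the segment. Finally,
\begin{align*}
F_x(x_0,s)&=-\int_{t_{x_0}}^s(F+\mathcal E)(x_0,s')\,ds',\\
F_{xx}(x_0,t)&=\frac{dt_x}{dx}\Big|_{x=x_0}\mathcal E(x_0,t_{x_0})-\int_{t_{x_0}}^t(F_x+\mathcal E_x)(x_0,s)\,ds .
\end{align*}
The first identity gives $|F_x(x_0,s)|\le M_0z^2W(x_0,s)+M_0/(1+t)$. Since $0\le dt_x/dx\le4$, the second gives $|F_{xx}(x_0,t)|\le CM_0$. As $W(x_0,t)=1$, the lemma follows. \done

\noindent\textbf{Proof of Theorem \ref{main2}.} Let $g=g_-$ be the maximal solution, on $[0,T)$, of
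\begin{equation}\label{eq2}
\V g=\V g_+-(1-\alpha)\V\infty .
\end{equation}
By (\ref{start}), $g(0)=q_-$ and $f(q_-)\{g'(0)-q_-/b\}=q_+f(q_+)(1/B-1/b)$. Since $q_+f(q_+)\asymp q_-f(q_-)$, the limit of $r$ at $t=0$ is $1+O(1/B)$. So on some interval $(0,t_1]$ we have
\begin{equation}\label{boot}
(g(t),t)\in\mathcal B_-,\qquad g'>0,\qquad|w|\le\eps/4 .
\end{equation}

On any such interval, Lemma \ref{field}(iii) allows us to take $\varphi=\psi_g-\Psi$ in Lemma \ref{energy}. By (\ref{param}), $z/t\le2\eps/B$. Hence (\ref{bdry}) and Lemma \ref{external} show that the quantities formed from $\varphi$ satisfy
\[
\Big|\frac\chi Q-w\Big|\le\frac{C\eps}B,\qquad\Big|\frac{z\Xi}\eps+\frac{wJ}{1+r}\Big|\le\frac{C\eps}B,\qquad k^2\varphi_x^2-\varphi^2=\chi(k\varphi_x+\varphi)\le3Q^2h .
\]
Where $h\ge B^{-3/4}\eps$, the first two errors are $o(h)$. By Lemma \ref{damp}, the expression in braces in (\ref{en}) is then at least $\Lambda-o(1)y\ge1/6$. With (\ref{PKb}) this gives
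\[
t\big(\log(h^2/\eps^2)\big)'\le-B/12+CB^{3/4}\le-1 .
\]
As in Lemma \ref{apriori}, $h$ is bounded near $0$, so $h<B^{-3/4}\eps$ throughout $(0,t_1]$. Thus $|w|\le2B^{-3/4}\eps$. By (\ref{drift}), (\ref{xi}) and (\ref{int}),
\[
|D(g(t),t)-D(q_-,0)|\le CB^{1/2}B^{-3/4}=o(1).
\]

For large $B$ the conditions (\ref{boot}) therefore hold with a margin, and they persist on $(0,T)$. They imply $q_-\le g\le A(1+t/B)$, so $T=\infty$. By (\ref{xi}), $g_-$ is a regular curve, and $g_-<g_+$ by (\ref{dev}). From (\ref{eq2}) and (\ref{laplace}) we get $\Pi_{g_+}-\Pi_{g_-}\equiv1-\alpha$. So $\underline\ell=\ell_{g_+}$ and $\overline\ell=\ell_{g_-}$ give an exact interval.

It remains to show that $\Pr(X>g_+(S))\to\alpha/2$ uniformly. On $g_+$ we have $D=D_0+o(1)$, so $\Delta^2(1+Az^2/B)=2AD_0(1+o(1))$. Write $X=Z_a/u$ and $S=Z_b/v$. By (\ref{dev}), the event $X>g_+(S)$ is
\[
Z_a-A-\frac{AR}B(Z_b-B)>\frac u\eps\Big\{2AD_0\Big(1+\frac{Az^2}B\Big)\Big\}^{1/2}(1+o(1)),
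\]
with $z$ and $\eps$ evaluated at $(g_+(S),S)$. By (\ref{band}), $z/\eps=(R/u)(Z_b/B)(1+o(1))$. So $z-R\to0$ and $u/\eps\to1$ in probability, uniformly in $R$. The left side, divided by $\{A(1+AR^2/B)\}^{1/2}$, is asymptotically standard normal, uniformly in $R$. The probability therefore tends to $\alpha/2$. The two error probabilities add up to $\alpha$, so the other one has the same limit. \done

\begin{remark}
The proofs use only (\ref{canon}) and the stated conditions on $p_1$ and $p_2$. They apply to any variance component that is a multiple of the difference of two expected mean squares in a balanced normal model. Examples are the non-error components of nested designs and of the two-way crossed design.
\end{remark}

\begin{remark}
At $\sigma_1^2=0$ we still have $\Pr(\ell_\gamma\le\delta)=\gamma$, by (\ref{slope}). The closed two-sided intervals have coverage at least nominal there, since they contain $0$ whenever the lower endpoint vanishes.
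\end{remark}

\section{Conclusion}\label{s5}

For balanced designs with at least $50$ error degrees of freedom, a monotone exact limit for the between-group variance exists precisely at the levels $\gamma\le\Pr(\chi^2_{p_1}\le\chi^2_{p_2})$. It is found by solving (\ref{eq}) forward in $t$ and inverting (\ref{limit}). The threshold does not restrict two-sided coverage: at each fixed level, all but finitely many balanced one-way designs have an exact interval with regular endpoints and nearly equal tails.

Two questions remain open. For the finitely many designs with $p_2<50$ we have proved necessity and uniqueness but not sufficiency. The number $50$ comes from the constants in Lemma \ref{damp} and is not claimed to be the best possible. We have also not made the bound $p_0(\alpha)$ in Theorem \ref{main2} explicit.

\end{document}
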